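\documentclass[11pt,a4paper]{amsart}
\usepackage{amsmath,amssymb,amsthm,hyperref}
\usepackage[margin=2.9cm]{geometry}
\numberwithin{equation}{section}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{cor}[thm]{Corollary}
\newtheorem{prop}[thm]{Proposition}
\newtheorem{asu}{Assumption}[section]
\theoremstyle{definition}
\newtheorem{rem}[thm]{Remark}
\newcommand{\inner}[2]{\langle #1,#2\rangle}
\newcommand{\R}{\mathbb R}
\newcommand{\C}{\mathbb C}
\newcommand{\Z}{\mathbb Z}
\newcommand{\cH}{\mathcal H}
\newcommand{\cN}{\mathcal N}
\newcommand{\cR}{\mathcal R}
\newcommand{\vt}{\vartheta}
\DeclareMathOperator{\re}{Re}
\DeclareMathOperator{\im}{Im}

\begin{document}

\title[The fastest fractional gradient trajectories]{The fastest convergence of gradient methods of Riemann-Liouville type}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Hai and Rosenfeld proved that a $\psi$-Riemann-Liouville gradient method of order $\alpha\in(0,1)$ can converge exponentially only if its limit is the origin. We determine how fast it can reach the origin. The rate $e^{-c\sqrt\psi}$ is never attained, and the exponent $1/2$ is sharp. For objectives that are strongly convex near the origin, the possible rates are exactly $\psi^{-k-\alpha}$, $k=1,2,\dots$. For objectives that are convex there, convergence faster than every power is possible if and only if $\alpha>1/2$. In that range we find the sharp exponent in the rate $e^{-c\psi^\gamma}$.
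\end{abstract}

\maketitle

\section{Introduction}
\subsection{Optimization problems}
Let $f:\R^d\to\R$ have a Lipschitz gradient. The continuous gradient method $y'=-\nabla f(y)$ seeks a minimizer of $f$, and it converges exponentially when $f$ is strongly convex. Liang, Wang and Yin \cite{LWY} replaced $y'$ by a Caputo derivative. Hai and Rosenfeld \cite{HR} added a weight $\psi$ and introduced the Riemann-Liouville version
\begin{equation}\label{RL}
{}^{RL}\!D^\alpha_{\ell,\psi}z(t)=-\beta\nabla f(z(t))+g(t),\qquad (I^{1-\alpha}_{\ell,\psi}z)(\ell^+)=z_0 .
\end{equation}
Here $0<\alpha<1$, $\beta>0$, and $g$ is a perturbation, which may be zero.

For $g=0$ they showed that nonconstant Caputo trajectories never approach a stationary point at a rate $e^{-c\psi}$ \cite[Theorem 5.3]{HR}. Their result for \eqref{RL} has an exception: such a rate forces the limit to be the origin \cite[Theorem 4.3]{HR}. This raises the question studied here. \emph{How fast can a nonzero solution of \eqref{RL} converge to the origin?}

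\subsection{Fractional calculus}
For Caputo systems with a Lipschitz field, Cong, Tuan and Trinh \cite[Theorem 6]{CTT} exclude every rate $t^{-p}$ with $p>\alpha$. Their obstruction is the memory of the initial displacement from the equilibrium. It disappears for \eqref{RL} at the origin, where stable linear systems decay like $t^{-1-\alpha}$ \cite{QLAW}. The results that we know for nonlinear Riemann-Liouville systems, such as \cite{GD,TCNN}, concern stability and attractivity and place no limit on the speed.

For linear equations with time-independent coefficients, decay faster than every power forces a solution to vanish; see Sakamoto and Yamamoto \cite{SY} and, for sources acting during a finite time, Yamamoto \cite{Y}. The latter paper expands the memory term in moments, an idea that we use in Section \ref{sec-sc}. In a linear elliptic problem, Lin and Liu \cite{LL} recently found a root-exponential decay threshold. They prove its sharpness with fractional derivatives of functions whose moments all vanish.

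\subsection{Aim and content}
We show that the answer depends on the convexity of $f$ and changes at $\alpha=1/2$. Put
\begin{equation}\label{rho}
\varrho(\omega)\triangleq\sup_{s>0}\frac{\omega\sinh s-\sin\omega s}{\cosh s-\cos\omega s}.
\end{equation}
For $\alpha>1/2$, let $\gamma_\alpha$ be the unique root in $(0,1/4)$ of
\begin{equation}\label{gamma}
\cot\bigl(\pi(1-\alpha+\alpha\gamma)\bigr)=\varrho(\tan\pi\gamma).
\end{equation}
The table summarizes our results for nonzero solutions tending to $0$, when $g$ vanishes for large $t$.

\medskip
\begin{center}
\renewcommand{\arraystretch}{1.3}
\begin{tabular}{l|l|l}
$f$ near the origin & impossible & attained\\ \hline
arbitrary & $O(e^{-c\sqrt\psi})$ & $O(e^{-c\psi^\gamma})$, all $\gamma<1/2$\\
convex, $\alpha>1/2$ & $O(e^{-c\psi^\gamma})$, $\gamma>\gamma_\alpha$ & $O(e^{-c\psi^\gamma})$, all $\gamma<\gamma_\alpha$\\
convex, $\alpha\le1/2$ & faster than every power & $\psi^{-k-\alpha}$, all $k\in\Z_{\ge1}$\\
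strongly convex & any rate but $\psi^{-k-\alpha}$, $k\in\Z_{\ge1}$ & $\psi^{-k-\alpha}$, all $k\in\Z_{\ge1}$
\end{tabular}
\end{center}
\medskip

The rates in the last column are attained with $g=0$. If a perturbation is allowed, they are also attained with $f$ satisfying the convexity hypothesis on the whole space.

We prove two more results for the case where $g=0$ and $f$ is convex on all of $\R^d$. For $\alpha\le1/2$, the exponent $1+\alpha$ of the linear case cannot be exceeded (Theorem \ref{thm-half}). For $\alpha$ close to $1$, there is a convex function on $\R^2$ with a trajectory converging at a stretched exponential rate (Theorem \ref{thm-global}). Thus the uniqueness principle of \cite{SY,Y} carries over to strongly convex nonlinear problems, but can fail for convex ones.

Our main tool is the Mellin transform, and several known ideas enter. Power-weighted positivity of the fractional Laplacian was studied by Eilertsen \cite{E}. The integrated convexity inequality in Theorem \ref{thm-gamma} is a Zames-Falb multiplier \cite{ZF}, with a dilation in place of a time shift. Convex interpolation along circles and spirals has been used for momentum methods \cite{GTD,PS,PT}. Functions with vanishing moments go back to Stieltjes, and Theorem \ref{thm-root} rests on Hardy's uniqueness argument \cite{H}.

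Section \ref{sec-pre} fixes the setting, and Section \ref{sec-aux} collects auxiliary results. The restrictions on the rate are proved in Section \ref{sec-RL}, and the examples are built in Section \ref{sec-design}. Section \ref{sec-C} transfers the results to perturbed Caputo equations. Section \ref{sec-end} states what remains open.

\subsection{Notations}
We write $|\cdot|$ for the Euclidean norm and identify $\R^2$ with $\C$. Positive constants $c,C$ may change from line to line. The relation $u\asymp v$ means $cv\le u\le Cv$, and $u\sim v$ means $u/v\to1$. A function is \emph{rapidly decaying} if it is $O(t^{-p})$ at infinity for every $p$. We put
\[
K_\alpha(t)\triangleq\frac{t^{\alpha-1}}{\Gamma(\alpha)},\qquad
\delta(\vt)\triangleq\pi(1-\alpha)+\alpha\vt,\qquad
\cH\triangleq\{\tfrac32,\tfrac52,\dots\},\qquad q=\sigma+i\tau .
\]

\section{Preliminaries}\label{sec-pre}
\subsection{Convex analysis}
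\begin{asu}\label{asu-f}
The function $f:\R^d\to\R$
\begin{enumerate}
\item has a globally Lipschitz gradient, with $f(0)=0$ and $\nabla f(0)=0$;
\item is convex on a ball centered at $0$;
\item satisfies $\inner{\nabla f(y)-\nabla f(y')}{y-y'}\ge m|y-y'|^2$ on such a ball, with $m>0$.
\end{enumerate}
\end{asu}
Item (1) is always in force. Items (2) and (3) are assumed only where stated. Our examples rely on the following extension theorems.

\begin{prop}\label{ext}
Let $E\subset\R^d$, $\Phi:E\to\R$ and $G:E\to\R^d$. For $y,y'\in E$ put $B(y,y')\triangleq\Phi(y')-\Phi(y)-\inner{G(y)}{y'-y}$.
\begin{enumerate}
\item If $|B(y,y')|\le C|y-y'|^2$ and $|G(y)-G(y')|\le C|y-y'|$ for all $y,y'\in E$, there is a function $f$ on $\R^d$ with Lipschitz gradient such that $f=\Phi$ and $\nabla f=G$ on $E$.
\item If $B(y,y')\ge c|G(y)-G(y')|^2$ for all $y,y'\in E$, there is a convex function with these properties.
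\end{enumerate}
\end{prop}
Item (1) is the $C^{1,1}$ Whitney extension theorem, recalled in \cite[Section 1]{ALM}. Item (2) is \cite[Theorem 2.4]{ALM}.

For a pair of curves $(x,G)$ with $|G||x'|$ integrable at infinity, we set
\begin{equation}\label{PhiB}
\Phi(t)\triangleq-\int_t^\infty\inner{G}{x'}\,dr,\qquad
B(t,t')\triangleq\Phi(t')-\Phi(t)-\inner{G(t)}{x(t')-x(t)} .
\end{equation}
These quantities do not depend on the parametrization. If both curves are $C^1$, then
\begin{equation}\label{double}
B(t,t')=\int_t^{t'}\!\!\int_t^r\inner{G'(r')}{x'(r)}\,dr'\,dr .
\end{equation}
For either order of $t$ and $t'$, this is an integral over a triangle with respect to positive area measure.

\subsection{Fractional calculus}
The next assumption is also in force throughout.
\begin{asu}
The weight $\psi\in C^1[\ell,\infty)$ satisfies $\psi'>0$ and $\psi(t)\to\infty$. The perturbation $g$ is Lipschitz on $[\ell,\infty)$ and vanishes for large $t$.
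\end{asu}
By definition, $I^\alpha_{\ell,\psi}z(t)=\int_\ell^tK_\alpha(\psi(t)-\psi(s))\psi'(s)z(s)\,ds$ and ${}^{RL}\!D^\alpha_{\ell,\psi}=\frac1{\psi'}\frac d{dt}I^{1-\alpha}_{\ell,\psi}$. We write $I^\alpha$ and $D^\alpha$ when $\ell=0$ and $\psi(t)=t$.

Substitute $z(t)=x(\psi(t)-\psi(\ell))$, reparametrize $g$ in the same way, and absorb $\beta$ into $f$. Then \eqref{RL} becomes
\begin{equation}\label{main}
x=x_0K_\alpha-I^\alpha G,\qquad G\triangleq\nabla f(x)-g=-D^\alpha x,
\end{equation}
with $x_0=z_0$. All proofs are written for \eqref{main}. A \emph{solution} is continuous on $(0,\infty)$ and is $O(t^{\alpha-1})$ at $0$. It exists and is unique by the contraction principle (cf.\ \cite{TCNN}). It vanishes identically only when $x_0=0$ and $g=0$.

The operator $I^\alpha$ improves local H\"older regularity by $\alpha$ \cite[\S3.1]{SKM}. Applying this twice shows that $x$ is locally H\"older of some order greater than $\alpha$. For such functions we have Marchaud's formula \cite[\S13.1]{SKM}
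\begin{equation}\label{marchaud}
\Gamma(1-\alpha)D^\alpha x(t)=\frac{x(t)}{t^\alpha}+\alpha\int_0^t\frac{x(t)-x(s)}{(t-s)^{1+\alpha}}\,ds .
\end{equation}

\begin{rem}\label{rem-conv}
Only the origin can be reached quickly. Indeed, if $y_*$ is stationary and $x-y_*=o(t^{-\alpha})$, then $I^\alpha G\to0$, so $y_*=0$.

If $f$ is convex on $\R^d$, every solution tends to $0$. To see this, let $g=0$ on $[T,\infty)$, and suppose that $|x|/K_\alpha$ somewhere exceeds its supremum over $(0,T]$. Choose such a point $t$ at which $|x|/K_\alpha$ attains its maximum over $(0,t]$. Since $D^\alpha K_\alpha=0$, formula \eqref{marchaud} gives $\inner{D^\alpha x(t)}{x(t)}>0$. This contradicts $\inner{\nabla f(x)}{x}\ge0$.
\end{rem}

\section{Auxiliary results}\label{sec-aux}
\subsection{Mellin transform}
For a solution $x$, whenever the integrals converge, put
\[
X(q)\triangleq\int_0^\infty t^{q-1}x(t)\,dt,\qquad
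N(\sigma)^2\triangleq\int_0^\infty t^{2\sigma-1}|x|^2\,dt=\frac1{2\pi}\int_\R|X(q)|^2\,d\tau .
\]
The symbol of $-D^\alpha$ is
\[
A(q)\triangleq-\frac{\Gamma(1-q)}{\Gamma(1-\alpha-q)}
=-\frac{\Gamma(q+\alpha)}{\Gamma(q)}\bigl(\cos\pi\alpha+\sin\pi\alpha\cot\pi q\bigr).
\]

\begin{lem}\label{mellin}
Let $x$ be a solution with $x=O(t^{-p})$ at infinity, $p>1$. In the strip $1-\alpha<\sigma<p-\alpha$ we have
\begin{gather}
\int_0^\infty t^{q+\alpha-1}G\,dt=A(q)X(q),\label{AX}\\
\int_0^\infty t^{2\sigma+\alpha-1}\inner{G}{x}\,dt=\frac1{2\pi}\int_\R\re A(q)\,|X(q)|^2\,d\tau .\label{planch}
\end{gather}
Moreover, $X$ vanishes at every integer in this strip.
\end{lem}
\begin{proof}
The function $G$ obeys the same bounds as $x$ at $0$ and at $\infty$. Let $u=I^{1-\alpha}x=x_0-\int_0^tG$. For $q$ in the strip with $\sigma<1$, Fubini's theorem and the beta integral give the absolutely convergent identity
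\[
\int_0^\infty t^{q+\alpha-2}u\,dt=\frac{\Gamma(1-q)}{\Gamma(2-\alpha-q)}X(q).
\]
Integration by parts yields \eqref{AX} for these $q$, and analytic continuation extends it to the strip. Its left side is holomorphic, so $X$ vanishes at the poles $1,2,\dots$ of $A$. Plancherel's theorem gives \eqref{planch}.
\end{proof}

\begin{lem}\label{symbol}
The symbol has the following properties.
\begin{enumerate}
\item $A(q)\sim|q|^\alpha e^{i\delta(\arg q)}$ as $\tau\to+\infty$, uniformly in $\sigma\ge1$.
\item For $\sigma\in\cH$, we have $|A(q)|\le C|q|^\alpha$ and $\re A(q)\le C\sigma^\alpha$.
\item If $\alpha\le1/2$ and $0<\varepsilon\le1/4$, then $\re A(q)\le-c_\varepsilon/\sigma$ for $\sigma\in\varepsilon+\Z_{\ge1}$.
\end{enumerate}
\end{lem}
\begin{proof}
Since $A(\bar q)=\overline{A(q)}$, we may take $\tau\ge0$. Item (1) follows from Stirling's formula and $\cot\pi q\to-i$. For $\sigma\in\cH$ we have $|\cot\pi q|\le1$, which gives the first bound in (2). As $\cos\delta(\pi/2)<0$, item (1) shows that $\re A<0$ when $\tau/\sigma$ is large. The second bound follows.

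For (3), write $\Gamma(q+\alpha)/\Gamma(q)=Re^{i\kappa}$. The beta integral gives $R\ge\Gamma(1+\alpha)$. The series for $\Gamma'/\Gamma$ gives
\[
\kappa=\int_0^\alpha\sum_{n\ge0}\frac{\tau\,du}{(\sigma+u+n)^2+\tau^2}\in\Bigl[\alpha\arctan\frac{\tau}{\sigma+1},\ \frac{\alpha\pi}2\Bigr].
\]
Since $\cos\pi\alpha\ge0$,
\[
-\re A(q)\ge R\sin\pi\alpha\;\frac{\sin2\pi\varepsilon\,\cos\kappa+\sinh2\pi\tau\,\sin\kappa}{\cosh2\pi\tau-\cos2\pi\varepsilon}.
\]
Both terms are nonnegative. The first contributes at least $c_\varepsilon$ for $\tau\le1$, and the second at least $c/\sigma$ for $\tau\ge1$.
\end{proof}

\subsection{Logarithmic spirals}
For $0<\vt<\pi/2$, write $\omega=\tan\vt$ and $\delta=\delta(\vt)$, and put
\[
b(\vt,s)\triangleq\cos\delta\,(\cosh s-\cos\omega s)-\sin\delta\,(\omega\sinh s-\sin\omega s).
\]
Consider the spiral $y(s)=e^{-(1+i\omega)s}$. For the pair $(y,e^{i\delta}y)$, definition \eqref{PhiB} gives
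\begin{equation}\label{model}
B(0,s)=\re\Bigl[e^{-i\delta}\Bigl(1-e^{-(1+i\omega)s}-\frac{1-e^{-2s}}2(1+i\omega)\Bigr)\Bigr]=e^{-s}b(\vt,s),
\end{equation}
and $B(s,0)=e^{-s}b(\vt,-s)$. The next lemma shows that $\pi\gamma_\alpha$ is the angle at which this pair stops being compatible with convexity.

\begin{lem}\label{spiral}
Let $\alpha>1/2$.
\begin{enumerate}
\item Equation \eqref{gamma} has a unique root $\gamma_\alpha\in(0,1/4)$, and $\gamma_\alpha<\frac{2\alpha-1}{2\alpha+2}$.
\item If $0<\vt<\pi\gamma_\alpha$, then $b(\vt,s)\ge c(\cosh s-1)$ for all $s\in\R$.
\item There is $s_*>0$ such that, for each $\vt_1>\pi\gamma_\alpha$, we have $b(\vt,s_*)\le-c(1+\tan\vt)$ for all $\vt\in[\vt_1,\pi/2)$.
\end{enumerate}
\end{lem}
\begin{proof}
Let $0<\omega\le1$. The quotient in \eqref{rho} equals
\[
\omega+\frac{\omega(\cos\omega s-e^{-s})-\sin\omega s}{\cosh s-\cos\omega s}.
\]
For $\omega s\le\pi/2$ the last numerator is nonpositive, because $\sin\omega s\ge\omega s\cos\omega s\ge\omega(\cos\omega s-e^{-s})$. It is negative for $\pi/2\le\omega s\le\pi$ and positive at $\omega s=2\pi$. Hence the supremum is attained at some $s(\omega)\ge\pi/\omega$, the function $\varrho$ is continuous on $(0,1]$, and
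\[
\omega<\varrho(\omega)\le\omega+\frac{2}{\cosh(\pi/\omega)-1}<2 .
\]
Fix $\omega_0\in(0,1]$ and $s=s(\omega_0)$. We claim that
\begin{equation}\label{mono}
\omega\sinh s-\sin\omega s-\varrho(\omega_0)(\cosh s-\cos\omega s)\ge\omega-\omega_0,\qquad\forall\omega\ge\omega_0 .
\end{equation}
Indeed, the left side vanishes at $\omega_0$, and its $\omega$-derivative is at least $\sinh s-3s\ge1$. In particular, $\varrho$ is strictly increasing on $(0,1]$.

The function $\cot\delta(\vt)$ is decreasing. It is positive at $\vt=0$, while $\varrho(0^+)=0$. At $\vt=\pi\frac{2\alpha-1}{2\alpha+2}<\frac\pi4$ it equals $\tan\vt$, which is less than $\varrho(\tan\vt)$. This proves (1).

For every real $s$ we have $b(\vt,s)\ge\sin\delta\,(\cot\delta-\varrho(\omega))(\cosh s-\cos\omega s)$, since $\omega\sinh s-\sin\omega s\le0$ for $s\le0$. This gives (2).

For (3), take $\omega_0=\tan\pi\gamma_\alpha$ and $s_*=s(\omega_0)$. If $\vt>\pi\gamma_\alpha$, then $\cot\delta<\varrho(\omega_0)$, so \eqref{mono} gives $b(\vt,s_*)\le-(\omega-\omega_0)\sin\delta$. Finally, $\sin\delta$ is bounded below by a positive constant.
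\end{proof}

\subsection{Maximum principle}
Splitting \eqref{marchaud} at $t/2$, we write $D^\alpha=\cN-\cR$, where
\begin{align*}
\Gamma(1-\alpha)\cN y(t)&\triangleq\frac{y(t)}{(t/2)^\alpha}+\alpha\int_{t/2}^t\frac{y(t)-y(s)}{(t-s)^{1+\alpha}}\,ds,\\
\Gamma(1-\alpha)\cR y(t)&\triangleq\alpha\int_0^{t/2}\frac{y(s)\,ds}{(t-s)^{1+\alpha}} .
\end{align*}

\begin{lem}\label{max}
Let $p>0$.
\begin{enumerate}
\item Suppose that, for large $t$, the function $y$ is locally H\"older of order greater than $\alpha$ and $\inner{\cN y}{y}+m|y|^2\le Ct^{-p}|y|$, with $m>0$. Then $y=O(t^{-p})$.
\item Suppose that $y\in L^1_{\rm loc}[0,\infty)$, $y=O(t^{-p})$ and $p\notin\Z$. With $\mu_j\triangleq\int_0^\infty t^{j-1}y\,dt$,
\[
\cR y(t)=\sum_{1\le j<p}c_j\mu_jt^{-j-\alpha}+O(t^{-p-\alpha}),\qquad
c_j\triangleq\frac{\sin\pi\alpha}{\pi}\,\frac{\Gamma(j+\alpha)}{\Gamma(j)} .
\]
\end{enumerate}
\end{lem}
\begin{proof}
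(1) Otherwise there are $t_n\to\infty$ with $t_n^p|y(t_n)|\to\infty$ and $|y(s)|\le(t_n/s)^p|y(t_n)|$ on $[t_n/2,t_n]$. At these points $\inner{\cN y}{y}\ge-Ct_n^{-\alpha}|y|^2$. Hence $(m-o(1))|y(t_n)|\le Ct_n^{-p}$, a contradiction.

(2) Let $n=\lfloor p\rfloor$, and expand $(1-s/t)^{-1-\alpha}$ up to degree $n-1$. The remainder contributes at most $Ct^{-1-\alpha-n}\int_0^{t/2}s^n|y|\,ds=O(t^{-p-\alpha})$. Extending the other integrals to $(0,\infty)$ causes an error of the same order.
\end{proof}

\section{Limits on gradient methods of Riemann-Liouville type}\label{sec-RL}
\subsection{Convergence at an exponential rate}
We first remove the exception in \cite[Theorem 4.3]{HR}.

\begin{thm}\label{thm-root}
No nonzero solution of \eqref{RL} is $O(e^{-c\sqrt{\psi(t)}})$ for any $c>0$. More generally, a rapidly decaying solution of \eqref{main} with $\int_0^\infty e^{c\sqrt t}|x|\,dt<\infty$ vanishes identically.
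\end{thm}
\begin{proof}
The function $\xi\mapsto\int_0^\infty x(t)\cos(\xi\sqrt t)\,dt$ is holomorphic for $|\im\xi|<c$. Its Taylor coefficients at $0$ are multiples of $X(1),X(2),\dots$, which vanish by Lemma \ref{mellin}. So the cosine transform of $ux(u^2)$ is zero.
\end{proof}

In particular, a nonzero rapidly decaying solution has unbounded support. Therefore
\begin{equation}\label{growth}
N(\sigma)^{1/\sigma}\to\infty\quad\text{as }\sigma\to\infty .
\end{equation}
In the rest of this section $x\to0$. We fix $T\ge1$ such that, for $t\ge T$, we have $g(t)=0$ and $x(t)$ lies in the ball of Assumption \ref{asu-f}. Note that $\int_0^Tt^{2\sigma+\alpha-1}|G||x|\,dt\le CT^{2\sigma}$ for $\sigma\ge1$.

\subsection{The case of convex $f$}
\begin{thm}\label{thm-half}
Let $\alpha\le1/2$, and let $z$ be a nonzero solution of \eqref{RL}.
\begin{enumerate}
\item Under Assumption \ref{asu-f}(2), there is $p$ such that $z$ is not $O(\psi^{-p})$.
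\item If $f$ is convex on $\R^d$ and $g=0$, then $z$ is not $O(\psi^{-p})$ for any $p>1+\alpha$.
\end{enumerate}
\end{thm}
\begin{proof}
(1) Suppose that $x$ is rapidly decaying. We have $\inner Gx\ge0$ on $[T,\infty)$. By \eqref{planch} and Lemma \ref{symbol}(3), $N(\sigma)^2\le C\sigma T^{2\sigma}$ for $\sigma\in\frac14+\Z_{\ge1}$. This contradicts \eqref{growth}.

(2) Now $\inner Gx\ge0$ everywhere. If $x=O(t^{-p})$, the same argument on a line $\sigma=1+\varepsilon<p-\alpha$ gives $N(\sigma)=0$.
\end{proof}

For $\alpha>1/2$ the real part of $A$ changes sign on every line with $\sigma$ large, so this argument fails. We show instead that convexity forces a fixed share of $|X|^2$ into a sector, which is incompatible with the zeros of $X$ when $x$ decays too fast.

\begin{thm}\label{thm-gamma}
Let $\alpha>1/2$, and suppose that Assumption \ref{asu-f}(2) holds. If $\gamma>\gamma_\alpha$ and $c>0$, then no nonzero solution of \eqref{RL} is $O(e^{-c\psi(t)^\gamma})$.
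\end{thm}
\begin{proof}
Suppose that $x\not\equiv0$ has this decay. Fix $\pi\gamma_\alpha<\vt_1<\vt_2<\min\{\pi\gamma,\pi/2\}$.

\emph{Step 1: regularity.} Let $H^s_\sigma$ be the space of functions $y$ for which $u\mapsto e^{\sigma u}y(e^u)$ lies in $H^s(\R)$. By \eqref{AX} and Lemma \ref{symbol}(1), $G\in H^s_{\sigma+\alpha}$ implies $x\in H^{s+\alpha}_\sigma$ for $\sigma\ge1$. Taking $s=0$ gives $x\in H^\alpha_\sigma$ for every $\sigma\ge1$.

A function $y\in H^0_\sigma$ lies in $H_\sigma^\alpha$ exactly when $\int_0^1\|y(e^r\cdot)-y\|^2_{H^0_\sigma}r^{-1-2\alpha}\,dr<\infty$. Since $\nabla f$ and $g$ are Lipschitz, it follows that $G\in H^\alpha_\sigma$ for every $\sigma\ge1$. Hence $x\in H^{2\alpha}_\sigma\subset H^1_\sigma$. Thus $x$ is locally absolutely continuous, and $tx'\in H^0_\sigma$ has Mellin transform $-qX$.

\emph{Step 2: concentration in a sector.} Define $\Phi$ and $B$ by \eqref{PhiB}. Let $\sigma\in\cH$, $p=2\sigma+\alpha$ and $1\le\lambda\le2$. By Fubini's theorem, $\int t^{p-1}\Phi\,dt=-p^{-1}\int t^{p-1}\inner G{tx'}\,dt$, with absolute convergence. Plancherel's theorem then gives
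\begin{gather*}
\int_0^\infty t^{p-1}B(t,\lambda t)\,dt=\frac1{2\pi}\int_\R\Theta(q)|X(q)|^2\,d\tau,\\
\Theta(q)\triangleq\re\Bigl[\overline{A(q)}\Bigl(1-\lambda^{-q}-(1-\lambda^{-p})\frac qp\Bigr)\Bigr].
\end{gather*}
For $t\ge T$ we have $\Phi=f(x)$, so $B(t,\lambda t)\ge0$ by convexity. Also $\int_0^Tt^{2+\alpha}|B(t,\lambda t)|\,dt$ is bounded uniformly in $\lambda$. The left side is therefore at least $-CT^{2\sigma}$.

Take $\lambda=e^{s_*/\sigma}$, with $s_*$ from Lemma \ref{spiral}(3). By Lemma \ref{symbol}(1) and \eqref{model}, as $\sigma\to\infty$,
\[
\Theta(q)=|q|^\alpha\bigl[e^{-s_*}b(\vt,s_*)+o(1)(1+\tan\vt)\bigr]
\]
uniformly for $\vt=|\arg q|\ge\vt_1$. So $\Theta\le-c\sigma^\alpha$ in this region when $\sigma$ is large. For $|\arg q|\le\vt_1$, Lemma \ref{symbol}(2) gives $\Theta\le C\sigma^\alpha$. Absorbing $T^{2\sigma}$ by \eqref{growth}, we obtain $N(\sigma)^2\le C\int_{|\arg q|\le\vt_1}|X|^2\,d\tau$. Thus, for all large $\sigma\in\cH$,
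\begin{equation}\label{conc}
N(\sigma)\le C\sqrt\sigma\,\max\{|X(q)|:\ \re q=\sigma,\ |\arg q|\le\vt_1\}.
\end{equation}

\emph{Step 3: the zeros of $X$.} Let $\nu=\pi/\vt_2$, so that $\nu>1/\gamma$. The decay of $x$ gives $N(\sigma)\le(C\sigma)^{\sigma/\gamma}$. Hence, for each $M\ge1$, the maximum
\[
Q_M\triangleq\max_{\sigma\in\cH}N(\sigma)(M/\sigma)^{\nu\sigma}
\]
is attained at some $\sigma_M$. Since $N>0$, we have $\sigma_M\to\infty$ as $M\to\infty$. The constants below do not depend on $M$.

Given $\sigma\ge3/2$, choose $\sigma'\in\cH\cap[\sigma+1,\sigma+2)$. By the Cauchy-Schwarz inequality and \eqref{growth},
\begin{equation}\label{point}
|X(q)|\le C+N(\sigma')\le CN(\sigma')\le CQ_M\sigma^{2\nu}(\sigma/M)^{\nu\sigma}.
\end{equation}
By Lemma \ref{mellin}, the function
\[
F(q)\triangleq\frac{M^{\nu q}X(q)}{q^{2\nu}\,(q\cos\vt_2)^{\nu q}\,\sin\pi q}
\]
is holomorphic on $\Omega=\{\sigma\ge3/2,\ |\arg q|\le\vt_2\}$. With $\vt=|\arg q|$, a direct computation gives
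\[
e^{\pi|\tau|}\,|(q\cos\vt_2)^{\nu q}|=\sigma^{\nu\sigma}e^{-\nu\sigma J(\vt)},\qquad
J(\vt)\triangleq\int_\vt^{\vt_2}(\tan u-\tan\vt)\,du .
\]
We have $|\sin\pi q|\ge ce^{\pi|\tau|}$ on $\partial\Omega$ and on the lines $\sigma\in\cH$. Since $J(\vt_2)=0$, estimate \eqref{point} gives $|F|\le CQ_M$ on $\partial\Omega$. On the cross-sections $\sigma\in\cH$ of $\Omega$, $F$ tends to zero as $\sigma\to\infty$, because $\nu>1/\gamma$. By the maximum principle, $|F|\le CQ_M$ throughout $\Omega$.

Now take $\sigma=\sigma_M$ and $\vt\le\vt_1$. Since $J$ is decreasing and $|\sin\pi q|\le e^{\pi|\tau|}$,
\[
|X(q)|\le CQ_M\sigma^{2\nu}(\sigma/M)^{\nu\sigma}e^{-\nu\sigma J(\vt_1)}=C\sigma^{2\nu}e^{-\nu\sigma J(\vt_1)}N(\sigma).
\]
As $J(\vt_1)>0$, this contradicts \eqref{conc} for large $M$.
\end{proof}

\subsection{The case of strongly convex $f$}\label{sec-sc}
Under strong convexity only a discrete set of rates survives.

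\begin{thm}\label{thm-sc}
Let $\alpha\in(0,1)$, and suppose that Assumption \ref{asu-f}(3) holds. Let $z$ be a nonzero solution of \eqref{RL} that tends to $0$. Then there are $k\in\Z_{\ge1}$ and $v\ne0$ such that, as $t\to\infty$,
\[
\psi(t)^{k+\alpha}\nabla f(z(t))\to v,\qquad |z(t)|\asymp\psi(t)^{-k-\alpha}.
\]
Here $k$ is the least positive integer with $\int_0^\infty t^{k-1}x(t)\,dt\ne0$.
\end{thm}
\begin{proof}
Suppose first that $x$ is rapidly decaying. For $\sigma\in\cH$, \eqref{planch} and Lemma \ref{symbol}(2) give
\[
m\int_T^\infty t^{2\sigma+\alpha-1}|x|^2\,dt\le C_1\sigma^\alpha N(\sigma)^2+CT^{2\sigma}.
\]
Choose $R\ge T$ with $mR^\alpha\ge2C_1$. Then $\int_{R\sigma}^\infty t^{2\sigma-1}|x|^2\,dt\le\frac12N(\sigma)^2+CT^{2\sigma}$. The integral over $(0,R\sigma)$ is at most $(R\sigma)^{2\sigma-2}N(1)^2$. Hence $N(\sigma)\le(C\sigma)^\sigma$, that is, $\int t^{2n}|x|^2\,dt\le(Cn)^{2n}$ for $n\ge1$. It follows that $\int_1^\infty e^{ct}|x|^2\,dt<\infty$ for some $c>0$, contrary to Theorem \ref{thm-root}.

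Thus $p_*\triangleq\sup\{p:x=O(t^{-p})\}$ is finite. For $t\ge T$ the equation reads
\[
\cN x+\nabla f(x)=\cR x .
\]
Since $x\to0$, we have $\cR x=O(t^{-\alpha})$, and Lemma \ref{max}(1) gives $p_*\ge\alpha$.

Choose a noninteger $p\in(p_*-\alpha,p_*)$. If the moments $\mu_j$ of $x$ vanished for all $1\le j<p$, the two parts of Lemma \ref{max} would give $x=O(t^{-p-\alpha})$, which is impossible. So there is a least $k<p$ with $\mu_k\ne0$. With $v=c_k\mu_k$ and $\varepsilon=\min\{\alpha,p-k\}$,
\[
\cR x=vt^{-k-\alpha}+O(t^{-k-\alpha-\varepsilon}).
\]

Near $0$, the map $\nabla f$ has a Lipschitz inverse. For large $t$ put $\xi(t)=(\nabla f)^{-1}(vt^{-k-\alpha})$. Then $|\xi|\asymp t^{-k-\alpha}$ and $\xi'=O(t^{-k-\alpha-1})$ almost everywhere, so $\cN\xi=O(t^{-k-2\alpha})$. Therefore
\[
\cN(x-\xi)+\nabla f(x)-\nabla f(\xi)=O(t^{-k-\alpha-\varepsilon}).
\]
Lemma \ref{max}(1) gives $x-\xi=O(t^{-k-\alpha-\varepsilon})$, which proves the theorem.
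\end{proof}

Combining this with Remark \ref{rem-conv} and Theorem \ref{thm-half}(2), we obtain an exact rate.
\begin{cor}
If $\alpha\le1/2$, $g=0$ and $f$ is strongly convex on $\R^d$, then $|z(t)|\asymp\psi(t)^{-1-\alpha}$ for every $z_0\ne0$.
\end{cor}

\section{The design of fast trajectories}\label{sec-design}
We choose the curve $x$ first and compute $G=-D^\alpha x$. Then we find $f$ with $\nabla f(x)=G$.

\subsection{Model curves}
Fix $0<\gamma<1/2$ and $\pi\gamma<\vt<\pi/2$, and let $\theta=\vt-\pi\gamma$. For $a\ge0$ put
\[
e_a^\pm(t)\triangleq e^{\pm i\pi a}t^{a-1}\exp\bigl(-e^{i(\theta\pm\pi\gamma)}t^\gamma\bigr),\qquad
E_a\triangleq\frac{e_a^--e_a^+}{2\pi i}.
\]
A \emph{spiral pair} consists of a nonzero finite linear combination $G$ of the $E_a$ and the curve $x=x_0K_\alpha-I^\alpha G$, where $x_0$ is the coefficient of $E_0$.

\begin{lem}\label{asym}
Let $\zeta(t)=\gamma t^{\gamma-1}e^{i(\vt-\pi)}$. For each spiral pair there are $a\ge0$ and $c_0\in\C\setminus\{0\}$ such that, as $t\to\infty$,
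\[
G\sim c_0t^{a-1}\exp(-e^{i\vt}t^\gamma),\qquad G'\sim\zeta G,\qquad x\sim-\zeta^{-\alpha}G,\qquad x'\sim-\zeta^{1-\alpha}G .
\]
This holds for $0<\alpha\le1$, and uniformly for $\alpha\in[1/2,1]$.
\end{lem}
\begin{proof}
Since $|\theta-\pi\gamma|<\vt$, the terms $e_a^-$ are exponentially smaller than the terms $e_a^+$. This gives the first two relations.

Apply Cauchy's theorem to $w\mapsto(t+w)^{\alpha-1}w^{a-1}\exp(-e^{i\theta}w^\gamma)$ on a keyhole contour in $\C\setminus(-\infty,0]$. In the limit, the large circle contributes nothing, and the small circle contributes only when $a=0$. Splitting the cut at $-t$, we obtain
\[
\mathbf 1_{a=0}K_\alpha(t)-I^\alpha E_a(t)=\frac1{2\pi i}\int_0^\infty K_\alpha(r)\bigl[e^{i\pi\alpha}e_a^+-e^{-i\pi\alpha}e_a^-\bigr](t+r)\,dr .
\]
The right side may be differentiated under the integral sign.

Let $h(t)=t^n\exp(-e^{i\phi}t^\gamma)$ with $n\in\R$ and $|\phi|<\pi/2$. Substitute $r=vt^{1-\gamma}/\gamma$. Then $(t+r)^\gamma-t^\gamma$ tends to $v$, and it is at least $(1+v/\gamma)^\gamma-1$ for $t\ge1$. Dominated convergence gives
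\[
\int_0^\infty K_\alpha(r)h(t+r)\,dr\sim(\gamma t^{\gamma-1}e^{i\phi})^{-\alpha}h(t),
\]
with the stated uniformity. The last two relations follow.
\end{proof}

We use two spiral pairs. The first has $G=E_4$ and $x_0=0$. The second has $x_0=1$ and is
\begin{equation}\label{wphi}
\varphi\triangleq\sum_{j=0}^n\frac{e^{ij\theta}}{j!}E_{j\gamma},\qquad w\triangleq K_\alpha-I^\alpha\varphi,\qquad\text{where }n\gamma\ge4 .
\end{equation}
Since $e^{-\xi}\sum_{j\le n}\xi^j/j!=1+O(\xi^{n+1})$, we have $\varphi=O(t^3)$ and $\varphi'=O(t^2)$ at $0$. The same bounds hold for $E_4$.

We also need \emph{power pairs}. Given $k\ge1$ and $x_0\in\{0,1\}$, choose a smooth real function $x$ equal to $x_0K_\alpha$ near $0$ and to $t^{-k-\alpha}$ near $\infty$. By adding a test function, arrange that $\mu_1=\dots=\mu_{k-1}=0$ and $c_k\mu_k=1$. Then $G=-D^\alpha x$ is smooth and vanishes near $0$. Since $\cN x=O(t^{-k-2\alpha})$, Lemma \ref{max}(2) gives $G\sim x$.

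The function $tx'$ has moments $-j\mu_j$, and $-D^\alpha(tx')=tG'+\alpha G$. The same argument therefore gives $tG'+\alpha G\sim-kt^{-k-\alpha}$. Hence $G'\sim x'$.

\begin{lem}\label{tail}
Let $(x,G)$ be a spiral pair or a power pair, regarded as $\R^d$-valued with $d\ge2$. We allow the addition to $x$ and $G$ of smooth terms that, together with their first derivatives, are $O(e^{-ct^{\gamma'}})$ for some $\gamma'>\gamma$. Then there are $T$ and a function $f_1$ satisfying Assumption \ref{asu-f}(1) such that
\[
f_1(x(t))=\Phi(t),\qquad\nabla f_1(x(t))=G(t),\qquad\forall t\ge T .
\]
For a power pair, $f_1$ can be taken strongly convex on $\R^d$. For a spiral pair with $\alpha>1/2$ and $\vt<\pi\gamma_\alpha$, it can be taken convex on $\R^d$.
\end{lem}
\begin{proof}
For a power pair, $x$ is injective for large $t$. The function $\widetilde G=G-x/2$ satisfies $\inner{\widetilde G'(r')}{x'(r)}\ge|\widetilde G'(r')||\widetilde G'(r)|$ for large $r,r'$. By \eqref{double}, Proposition \ref{ext}(2) applies to $(x,\widetilde G)$. Add $|\cdot|^2/4$ to the resulting function.

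For a spiral pair, use the parameter $s=t^\gamma\cos\vt$, and let $y(u)=e^{-(1+i\omega)u}$ with $\omega=\tan\vt$. Note that $-\zeta^\alpha$ has argument $\delta=\delta(\vt)$. By Lemma \ref{asym} there are $Z=Z(s)\in\C\setminus\{0\}$ and $0<\kappa=\kappa(s)\to0$ such that
\[
\dot x(s+u)=Zy'(u)+o(|Z|e^{-u/2}),\qquad
\dot G(s+u)=\kappa Ze^{i\delta}y'(u)+o(\kappa|Z|e^{-u/2})
\]
as $s\to\infty$, uniformly in $u\ge0$.

Let $r>0$ and $\Delta=1-e^{-r}$. For large $s$, integration gives
\[
|x(s+r)-x(s)|\ge\tfrac12|Z|\Delta,\qquad|G(s+r)-G(s)|\le C\kappa|Z|\Delta .
\]
By \eqref{double} and \eqref{model}, the numbers $B(s,s+r)$ and $B(s+r,s)$ are $O(\kappa|Z|^2\Delta^2)$. They equal
\[
\kappa|Z|^2\bigl[e^{-r}b(\vt,\pm r)+o(1)\Delta^2\bigr],
\]
uniformly in $r$. So Proposition \ref{ext}(1) applies to the tail of the curve. If $\vt<\pi\gamma_\alpha$, Lemma \ref{spiral}(2) gives $e^{-r}b(\vt,\pm r)\ge c\Delta^2$, and Proposition \ref{ext}(2) applies.

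In all cases, letting $t\to\infty$ shows that $f_1(0)=0$ and $\nabla f_1(0)=0$.
\end{proof}

\subsection{Sharpness of the rates}
\begin{thm}\label{thm-sharp}
Each of the following occurs for a nonzero solution of \eqref{RL}, with $f$ satisfying Assumption \ref{asu-f}(1).
\begin{enumerate}
\item For any $\alpha$ and $0<\gamma<1/2$: $z=O(e^{-c\psi^\gamma})$.
\item For any $\alpha>1/2$ and $0<\gamma<\gamma_\alpha$: $z=O(e^{-c\psi^\gamma})$, and Assumption \ref{asu-f}(2) holds.
\item For any $\alpha$ and $k\in\Z_{\ge1}$: $|z|\asymp\psi^{-k-\alpha}$, and Assumption \ref{asu-f}(3) holds.
\end{enumerate}
In each case there are examples of both of the following kinds:
\begin{itemize}
\item[(a)] $d=2$, $z_0=0$, and the convexity assumption holds on all of $\R^2$;
\item[(b)] $d=3$ and $g=0$.
\end{itemize}
\end{thm}
\begin{proof}
Use a spiral pair for (1), a spiral pair with $\pi\gamma<\vt<\pi\gamma_\alpha$ for (2), and a power pair for (3).

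For (a), take the pair with $x_0=0$, let $f=f_1$, and put $g=\nabla f_1(x)-G$. Then $g$ is Lipschitz and vanishes for $t\ge T$, and \eqref{main} holds.

For (b), take the pair with $x_0=1$, regarded in $\R^3$. We first remove self-intersections. Let $W=-I^\alpha E_4$, built with an exponent $\gamma'<1/2$ that exceeds $\gamma$ in cases (1) and (2). The function $W$ is real analytic on $(0,\infty)$, so it has countably many zeros. Hence $v(t)=(W(t),W(\lambda t))$ never vanishes for a suitable $\lambda>0$. The curve $V=(v,tv)$ in $\R^8$ is injective, and $V$ and $V'$ never vanish.

We have $D^\alpha(tW)=-tE_4-\alpha I^1E_4$. By Lemma \ref{asym}, used also with order $1$, the functions $V$ and $D^\alpha V$ and their first derivatives are $O(e^{-ct^{\gamma'}})$. They are also bounded near $0$.

For almost every matrix $P\in\R^{3\times8}$, the curve $x+PV$ is injective, avoids $0$ and has nonvanishing derivative. Indeed, each failure imposes three independent affine conditions on $P$, which depend smoothly on at most two time parameters. Replace $(x,G)$ by $(x+PV,\,G-PD^\alpha V)$, and take $T$ and $f_1$ from Lemma \ref{tail}.

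Choose a closed ball $U$ centered at $0$ and disjoint from $x((0,T+1])$. Prescribe $(f_1,\nabla f_1)$ on $U$ and $(\Phi,G)$ on the whole curve. We check the hypotheses of Proposition \ref{ext}(1) for three types of pairs of points.
\begin{itemize}
\item On $U\cup x([T,\infty))$ the data come from $f_1$.
\item The arc $x((0,T+1])$ is embedded and regular, and $x'=K_\alpha'e_1+O(1)$ as $t\to0$, where $e_1=(1,0,0)$. So the length of each subarc is at most a constant times its chord. Since $|G'|\le C|x'|$ on this arc, \eqref{double} gives both inequalities.
\item In each remaining pair, one point lies in the compact set $U\cup x([T+1,\infty))$. The other point, $y$, lies in the disjoint closed set $x((0,T])$. Their distance is at least $c(1+|y|)$, while $G$ is bounded and $|\Phi|\le C(1+|y|)$.
\end{itemize}
The extension $f$ equals $f_1$ on $U$ and satisfies $\nabla f(x(t))=G(t)$ for all $t>0$. So $x$ solves \eqref{main} with $g=0$.
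\end{proof}

\subsection{A globally convex example without perturbation}
The conclusion of Theorem \ref{thm-half}(2) fails for every $p$ when $\alpha$ is close to $1$.

\begin{thm}\label{thm-global}
There are $\gamma>0$ and $\alpha_0<1$ with the following property. For each $\alpha\in(\alpha_0,1)$ there are a convex function $f$ on $\R^2$ satisfying Assumption \ref{asu-f}(1), and $z_0\ne0$, such that the solution of \eqref{RL} with $g=0$ is $O(e^{-c\psi^\gamma})$.
\end{thm}
\begin{proof}
\emph{Step 1: a slowly turning gradient.} Take $\theta=1/100$, $u=t^\gamma$ and $x_0=\pi e^{-i\theta}/\sin\pi\gamma$. Let $(x_1,G_1)$ be the spiral pair with $G_1=x_0E_0$. Then $G_1=t^{\gamma-1}e^{-\Lambda(u)}$, where
\[
\Lambda(u)=ue^{i\theta}\cos\pi\gamma-S(ue^{i\theta}\sin\pi\gamma),\qquad S(\xi)=\log\frac{\sin\xi}{\xi},\quad S(0)=0 .
\]
The derivative $S'$ is bounded on the ray $\arg\xi=\theta$. So we can fix $\gamma<1/4$ so small that $|\Lambda'-1|\le2\theta$ for all $u\ge0$. Put $\phi=\im\Lambda$. Then $\phi(0)=0$, $|\phi'|\le2\theta$, and
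\begin{equation}\label{G1}
G_1'=-t^{-1}\bigl(1-\gamma+\gamma u\Lambda'(u)\bigr)G_1 .
\end{equation}

\emph{Step 2: removing the singularity of $G_1$.} For $0<\eta<1$, replace $G_1$ on $[0,\eta]$ by its first-order Taylor polynomial at $\eta$, and call the result $\widetilde G$. By \eqref{G1}, on $[0,1]$ both $\widetilde G$ and $-\widetilde G'$ lie in the sector $|\arg|\le5\theta$ and stay away from $0$, uniformly in $\eta$. The function $\chi=G_1-\widetilde G$ is supported in $[0,\eta]$, and its $L^1$ norm is $O(\eta^\gamma)$.

Let $(w,\varphi)$ be the pair \eqref{wphi} with exponent $1/4$ and angle $\pi/3$. Define
\[
G\triangleq\widetilde G+\chi*\varphi,\qquad x\triangleq x_0K_\alpha-I^\alpha G=x_1+\chi*w .
\]
The function $G\in C^1[0,\infty)$ does not depend on $\alpha$. The correction $\chi*\varphi$ and its derivative are $O(\eta^\gamma e^{-ct^{1/4}})$. We fix $\eta$ so small that the following hold. On $[0,1]$, $G$ and $-G'$ are nonzero and lie in the sector $|\arg|\le6\theta$. On $[1,\infty)$, the ratios $G/G_1$ and $G'/G_1'$ are within $\theta$ of $1$. By Lemma \ref{asym}, $x=O(e^{-ct^\gamma})$.

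\emph{Step 3: the choice of $\alpha$.} We claim that, for $\alpha$ close to $1$,
\begin{gather}
|\arg(-e^{i\phi}x')|\le\tfrac14,\qquad|\arg(-e^{i\phi}G')|\le\tfrac14,\qquad|G'|\le L|x'|,\qquad\forall t>0,\label{angles}\\
\frac{|x'|}{|\zeta|^{1-\alpha}|G_1|}\in[\tfrac12,2],\qquad
\frac{t\,|G'|}{(1-\gamma+\gamma u)|G_1|}\in[\tfrac12,2],\qquad\forall t\ge1,\label{sizes}
\end{gather}
with some constant $L$. The assertions involving only $G'$ follow from Step 2 and \eqref{G1}.

By Lemma \ref{asym}, $x'\sim-\zeta^{1-\alpha}G_1$ uniformly in $\alpha\in[1/2,1]$. Also $\arg\zeta^{1-\alpha}\to0$ as $\alpha\to1$. This gives the claim on some interval $[T,\infty)$, with $T$ independent of $\alpha$.

On $(0,T]$ we have $-x'=-x_0K_\alpha'+G(0)K_\alpha+I^\alpha G'$, and $G'$ is bounded. Hence, uniformly on $(0,T]$ as $\alpha\to1$,
\[
-x'(t)=x_0|K_\alpha'(t)|+G(0)\frac{t^{\alpha-1}-1}{\Gamma(\alpha)}+G(t)+o(1).
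\]
On $[1,T]$ the first two terms tend to $0$ uniformly. On $(0,1]$ they lie in the closed sector $|\arg|\le6\theta$, so $-x'$ lies in the sector $|\arg|\le7\theta$ and stays away from $0$. This proves the claim.

\emph{Step 4: convexity.} Use $u$ as the parameter, and let $n$ be either $|\dot x|$ or $|\dot G|$. By \eqref{sizes}, on $[1,\infty)$ the function $n$ is within a factor $2$ of a function $n_0$ for which $e^{u/2}n_0$ is decreasing. Comparison with the exponential distribution gives $\int_{u_1}^{u_2}(u-u_1)n_0\,du\le2\int_{u_1}^{u_2}n_0\,du$ for $1\le u_1<u_2$. The interval $(0,1)$ adds at most $1$ to $u-u_1$. Therefore
\[
\int_{u_1}^{u_2}(u-u_1)\,n\,du\le9\int_{u_1}^{u_2}n\,du,\qquad\forall\,0<u_1<u_2 .
\]
By \eqref{angles}, $\inner{\dot G(u')}{\dot x(u)}\ge(\frac12-2\theta|u-u'|)\,|\dot G(u')||\dot x(u)|$. Insert this in \eqref{double}, and integrate first in the larger of the two variables. For $t\ne t'$ we get
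\[
B(t,t')\ge\Bigl(\frac12-18\theta\Bigr)\iint|\dot G||\dot x|\ge\frac1{8L}\Bigl(\int_t^{t'}|G'|\,dr\Bigr)^2>0 .
\]
The curve $x$ is injective, because $B(t,t')+B(t',t)=\inner{G(t')-G(t)}{x(t')-x(t)}$. Proposition \ref{ext}(2) gives a convex $f$ with Lipschitz gradient such that $f(x)=\Phi$ and $\nabla f(x)=G$ on $(0,\infty)$. Letting $t\to\infty$ gives $f(0)=0$ and $\nabla f(0)=0$.
\end{proof}

\section{Gradient methods of Caputo type}\label{sec-C}
The same results describe how fast a Caputo system can return to rest after a temporary perturbation. The origin plays no special role here.

\begin{cor}
Let $y_*$ be any stationary point of a function $f$ with Lipschitz gradient. Let $g\not\equiv0$, and let $z$ solve
\[
{}^C\!D^\alpha_{\ell,\psi}z=-\beta\nabla f(z)+g,\qquad z(\ell)=y_* .
\]
Then Theorems \ref{thm-root}, \ref{thm-half}(1), \ref{thm-gamma} and \ref{thm-sc} hold for $z-y_*$, with the convexity assumptions imposed near $y_*$. All the rates in Theorem \ref{thm-sharp} are attained, with these assumptions holding globally.
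\end{cor}
\begin{proof}
The integral form of the equation is $z-y_*=I^\alpha_{\ell,\psi}(g-\beta\nabla f(z))$. So $z-y_*$ solves \eqref{RL} with $z_0=0$ and objective $f(y_*+\cdot)-f(y_*)$. The examples are those of Theorem \ref{thm-sharp}(a).
\end{proof}

\section{Conclusions}\label{sec-end}
The exceptional case of \cite[Theorem 4.3]{HR} contains no exponentially convergent trajectory other than zero. It does contain trajectories much faster than those of any quadratic objective. Their speed comes from cancellation in the memory term, and convexity limits how much cancellation is possible. These trajectories are specially constructed, and we make no claim about typical initial values.

Three questions remain open. We have not decided whether the endpoint $\gamma=\gamma_\alpha$ is attained. Our examples have Lipschitz gradients, and we have not pursued higher smoothness. Finally, when $f$ is globally convex and $g=0$, Theorems \ref{thm-half}(2) and \ref{thm-global} treat $\alpha\le1/2$ and $\alpha$ near $1$. In that class we know neither the order at which rapid decay first appears nor whether the bound $\gamma_\alpha$ is still sharp.

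\end{document}
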